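# Mini-Batch Sizes for Restricted Strong Convexity: Hadamard Designs with No Good Small Batch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Newton methods for sparse estimation assume that every mini-batch loss is restricted strongly convex. We ask how small the batches can be when the design has bounded entries, the full loss has this property, and the partition may be chosen freely. For every dimension $d$ that is a power of two, we show that there is a Hadamard matrix in which *every* set of fewer than $c\,s\log s\log(d/s)$ rows annihilates a nonzero $s$-sparse vector, simultaneously for all $2\le s\le d/(\log_2 d)^7$. To our knowledge, a bound of this order was known only for randomly chosen rows. We also prove a partition theorem that matches it. For $d$ a power of two and constant restricted curvature, the optimal worst-case batch size has order $\min\{d,\ s\log s\log(2d/s)\}$. The exception is the range $d/(\log_2d)^7<s<d/\log_2 d$, where our bounds differ by a factor $O(\log\log d)$.

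## KEYWORDS

Sparse Learning; Restricted Strong Convexity; Mini-Batches; Kadison–Singer Problem; Hadamard Matrices

## 1 INTRODUCTION

Many sparse estimators are computed by splitting $N$ observations into batches $B_1,\dots,B_n$ and solving

$$\min_{\beta\in\mathbb R^d}\ F(\beta)=\sum_{i=1}^n\frac{|B_i|}{N}f_{B_i}(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s, \tag{1.1}$$

where $f_B$ is the average loss on $B$. The usual statistical hypothesis is that $F$ is strongly convex along sparse directions. The fast Newton hard thresholding pursuit (FNHTP) of Chen and Gu [7] needs more. It builds an inverse Hessian from the Hessians of single batches, and its Assumption 5.3 requires restricted strong convexity of *each* $f_{B_i}$. The cost of its inner loop is proportional to the batch size, which [7] takes to be of order $s$.

The partition is ours to choose, which raises a question. If the full design has restricted curvature, how finely can its rows be split so that every part keeps that curvature?

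Without sparsity this is Weaver's form [22] of the Kadison–Singer problem, and choosing the partition helps. For an orthogonal design with bounded entries, random batches may need $d\log d$ rows. By the theorem of Marcus, Spielman and Srivastava [17], well-chosen batches need only $O(d)$. With sparsity, random batches may need $s\log s\log(d/s)$ rows [3]. One would therefore expect a sparse Kadison–Singer theorem that removes the factor $\log s$ and reaches the Gaussian rate $s\log(d/s)$.

We show that no such theorem holds. Our results are as follows.

- For $d$ a power of two, there is an orthogonal $\pm1$ design in which no batch of fewer than $c\,s\log s\log(d/s)$ rows has positive restricted curvature, for any $2\le s\le d/(\log_2d)^7$ (Theorem 5.3). This is our main result.
- Every bounded design with constant restricted curvature can be partitioned into batches of $O(\min\{d,s\log(2s)\log(2d/s)\})$ rows that all inherit it, however large $N$ is (Theorem 5.4).

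Together these determine the optimal worst-case batch size up to constants, except in a polylogarithmic window of $d/s$ (Theorem 5.5). Outside that window, the best partition does no better in the worst case than the better of random splitting and the dense Kadison–Singer theorem.

Section 2 discusses earlier work and Section 3 gives two examples. Section 4 describes the constructions, Section 5 states the theorems, and Section 6 applies them. Section 7 contains the proofs and Section 8 concludes.

**Notation** We write $[N]=\{1,\dots,N\}$. The rows of $X\in\mathbb R^{N\times d}$ are $x_i^\top$, and $X_B$ is the submatrix with rows in $B$. A Hadamard matrix of order $d$ is a $d\times d$ matrix with entries $\pm1$ and $X^\top X=dI$. An $h$-flat is an affine subspace of dimension $h$ over $\mathbb F_2$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

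## 2 RELATED WORK

**Conditions on Batches:** FNHTP adapts the inverse Hessian estimator of [1]. Restricted conditions on the component functions also appear in stochastic hard thresholding [19]. Partitions into well-conditioned blocks are used in block Kaczmarz methods [18]. For unrestricted quadratic forms, the partition problem is settled up to constants by [17], of which we use the version in [16].

**Randomly Chosen Rows:** Successive works [20, 4, 13] showed that $O(s\log^2s\log d)$ random rows of a bounded orthogonal matrix form a restricted isometry. This was extended to Riesz systems in [5]. Błasiok, Lopatto, Luh, Marcinek and Rao [3] proved that $\Omega(s\log s\log(d/s))$ *random* rows of the Walsh matrix are necessary when $s$ and $d/s$ are at least polylogarithmic in $d$. They count, by the second moment method, the subspaces that a random set misses. That argument does not exclude an exceptional good set of rows.

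We recall a 2026 preprint [6] that reaches the order $s\log s\log(d/s)$ for random rows of bounded unitary matrices by entropic mirror descent. We have not been able to consult it. We credit that order and that idea to it, and do not rely on it. Our Lemma 7.4 gives a complete proof of the form needed for partitions. It combines the multiplicative weights potential [2] with the separation of magnitudes used in [4, 13].

**Freely Chosen Rows:** For arbitrary sets of rows, the best lower bound we know has order $\min\{d,s\log d\}$. It goes back to an argument of Bourgain for the Walsh system; see [12] and [11, Chapter 12]. The same problem is studied as universal sampling discretization [8]. We gain a factor of order $\log\min\{s,d/s\}$ in the range of Theorem 5.3, and no further gain is possible there.

Our proof starts from the subspace obstruction of [3]. It strengthens the second moment bound to an exponential tail, and then combines independently permuted Walsh matrices by the block construction in [9]. Using a random set system to defeat all candidate sets at once is familiar from lower bounds for $\varepsilon$-nets [15].

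## 3 ILLUSTRATIVE EXAMPLES

*Example 3.1 (Regression Losses).* For least squares, $f_B(\beta)=\|X_B\beta-y_B\|_2^2/(2|B|)$ has Hessian $X_B^\top X_B/|B|$. For a generalized linear model,

$$f_B(\beta)=\frac1{|B|}\sum_{i\in B}\big[\Phi(x_i^\top\beta)-y_ix_i^\top\beta\big].$$

In both cases $X_Bv=0$ makes $f_B$ constant along $v$. A sparse vector in the kernel of $X_B$ therefore rules out restricted strong convexity with any positive constant.

*Example 3.2 (Walsh Designs).* Let $W_{x,\xi}=(-1)^{x\cdot\xi}$ for $x,\xi\in\mathbb F_2^{k+h}$, and let $A=a+V$ be an $h$-flat. Put $v_\xi=(-1)^{a\cdot\xi}$ for $\xi\in V^\perp$ and $v_\xi=0$ otherwise. Then

$$\|v\|_0=2^k,\qquad Wv=2^k\mathbf 1_A. \tag{3.1}$$

These are extremal vectors for the discrete uncertainty principle [10]. Any set of rows that misses an $h$-flat annihilates a nonzero $2^k$-sparse vector.

## 4 THE PROPOSED CONSTRUCTIONS

Call a matrix **$(m,s)$-deficient** if every set of at most $m$ of its rows annihilates some nonzero $s$-sparse vector.

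Let $Y_1,\dots,Y_r$ be Hadamard matrices of order $T$, and let $H$ be a Hadamard matrix of order $r$. Define the block matrix

$$\mathcal D(Y_1,\dots,Y_r)=\big[H_{jl}Y_l\big]_{j,l\in[r]}. \tag{4.1}$$

It is a Hadamard matrix of order $rT$, because $\sum_jH_{jl}H_{jl'}Y_l^\top Y_{l'}=rT\,\mathbb 1(l=l')I$. Its rows are indexed by $[r]\times[T]$, and it has the following property.

**(P)** Let $B$ be a set of rows and let $Q$ be its projection to $[T]$. If $(Y_l)_Qv=0$ for some $l$, then the rows in $B$ annihilate the vector that equals $v$ in block $l$ and is zero elsewhere.

So a good set of rows must be good for all the $Y_l$ at once. We take the $Y_l$ to be Walsh matrices with independently permuted rows. Any fixed set of rows then looks like an independent random set in each block. The number of blocks must stay polynomial in $d/s$, although there are exponentially many sets to exclude. This is why an exponential tail bound is needed.

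For the upper bound we use Algorithm 1, which does not look at the data.

**Algorithm 1** Recursive Random Halving

```
1: Input: row set [N], number of batches n (a power of two)
2: Shuffle the rows uniformly and start with one batch
3: for t = 0, ..., log2(n) - 1 do
4:     in each batch, pair consecutive rows (at most one is left over)
5:     give each pair the signs (+,-) or (-,+) by an independent fair coin
6:     give a leftover row an independent fair sign
7:     split each batch according to sign
8: end for
```

By symmetry, its output is a uniformly random partition into $n$ batches whose sizes differ by at most one.

## 5 MAIN THEORY

**Definition 5.1 (Restricted Curvature).** For a nonempty $B\subseteq[N]$, let

$$\rho_B(s)=\min\big\{\|X_Bv\|_2^2/|B|:\ \|v\|_0\le s,\ \|v\|_2=1\big\}.$$

**Definition 5.2 (Optimal Batch Size).** For $0<\mu\le1$, let $b^*(s,d,\mu)$ be the least $b$ with the following property. For every $N$ and every $X\in[-1,1]^{N\times d}$ with $\rho_{[N]}(s)\ge\mu$, the rows can be partitioned into batches $B$ that all satisfy $|B|\le b$ and $\rho_B(s)\ge\mu/2$.

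We begin with the lower bound.

**Theorem 5.3.** *For every power of two $d\ge2$, there is a Hadamard matrix $X$ of order $d$ with the following property. For every integer $s$ with $2\le s\le d/(\log_2d)^7$, every set of fewer than*

$$c\,s\log s\,\log(d/s)$$

*rows of $X$ annihilates a nonzero $s$-sparse vector.*

The full least squares Hessian of this design is the identity, so the obstruction is unrelated to conditioning.

**Theorem 5.4.** *Let $X\in[-1,1]^{N\times d}$ satisfy $\rho_{[N]}(s)\ge\mu$, where $1\le s\le d$ and $0<\mu\le1$. For $0<\varepsilon\le1/2$, put*

$$b_0=\frac{C\log^2(2/\varepsilon)}{\varepsilon^2\mu}\,\min\Big\{d,\ s\log\frac{2s}{\mu}\,\log\frac{2d}{s}\Big\}.$$

*For every power of two $n\le N/b_0$, there is a partition $B_1,\dots,B_n$ of $[N]$ such that, for all $i$ and all $s$-sparse $v$,*

$$\big|n|B_i|-N\big|\le\varepsilon N,\qquad\big|n\|X_{B_i}v\|_2^2-\|Xv\|_2^2\big|\le\varepsilon\|Xv\|_2^2. \tag{5.1}$$

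*If $N\le d$, then Algorithm 1 returns such a partition with probability at least $1-s/d$.*

Theorem 5.4 needs no upper bound on the sparse eigenvalues, and $b_0$ does not depend on the number of batches.

**Theorem 5.5.** *Let $d$ be a power of two, $2\le s\le d$ and $1/s\le\mu\le1$. Put*

$$\Psi=\mu^{-1}\min\{d,\ s\log s\,\log(2d/s)\}.$$

*If $s\le d/(\log_2d)^7$ or $s\ge d/\log_2d$, then*

$$c\,\Psi\le b^*(s,d,\mu)\le C\,\Psi.$$

*For the remaining $s$, we have $c\,\Psi/\log\log d\le b^*(s,d,\mu)\le C\,\Psi$.*

**Remark 5.6.** The sparse analogue of Weaver's statement fails in a strong sense. Apply Theorem 5.4 with $\varepsilon=1/4$ to the matrix of Theorem 5.3, with $n$ as large as possible, and keep one batch (all rows if $d<2b_0$). This gives a design with $\Theta(s\log s\log(d/s))$ rows and sparse eigenvalues in $[3/5,5/3]$. Each row carries only an $O(1/(\log s\log(d/s)))$ fraction of the energy of any $s$-sparse vector. Yet for an absolute constant $n_0$, every partition into $n_0$ parts has a part with an $s$-sparse kernel vector.

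## 6 IMPLICATIONS FOR SPECIFIC STATISTICAL ESTIMATION PROBLEMS

### 6.1 Sparse Linear Regression Models

For least squares, $\rho_B(s)$ is exactly the restricted strong convexity constant of $f_B$. So Theorem 5.5 gives the worst-case batch size needed for Assumption 5.3 of [7], with our $s$ standing for the sparsity level $\tilde s$ used there. For example, at $s=\sqrt d$ and constant $\mu$, the answer is $\Theta(s\log^2d)$. This conclusion concerns that assumption. It does not assert that an algorithm run on smaller batches must diverge.

Theorem 5.3 also limits experimental design.

**Corollary 6.1.** *Let $X$ and $s$ be as in Theorem 5.3. Any deterministic procedure that recovers every $s$-sparse $\beta^*$ from entries of $X\beta^*$ reads at least $c\,s\log s\log(d/s)$ entries in the worst case. This holds even if it chooses the entries adaptively.*

*Proof.* Run the procedure on $\beta^*=0$. If it reads fewer entries, some nonzero $s$-sparse vector produces the same answers. ∎

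The columns of $X$ form a $\pm1$-valued orthonormal system on $[d]$ with the uniform probability measure. Hence universal discretization [8] of its $s$-term combinations needs the same number of points, whatever points and weights are used.

### 6.2 Sparse Generalized Linear Models

By Example 3.1, the lower bound holds for every link function. The upper bound carries over as follows.

**Corollary 6.2.** *Let $X\in[-1,1]^{N\times d}$ with $N\le d$, and suppose $0\le\Phi''\le\alpha_u$. Fix $\beta$ such that $v^\top\nabla^2F(\beta)v\ge\mu\alpha_u\|v\|_2^2$ for all $s$-sparse $v$, where $0<\mu\le1$. Run Algorithm 1 with $n\le N/b_0$, where $\varepsilon=1/4$. With probability at least $1-s/d$, all batches $B$ and all $s$-sparse $v$ satisfy*

$$\tfrac35\,v^\top\nabla^2F(\beta)v\le v^\top\nabla^2f_B(\beta)v\le\tfrac53\,v^\top\nabla^2F(\beta)v.$$

*Proof.* Apply Theorem 5.4 to the rows $\sqrt{\Phi''(x_i^\top\beta)/\alpha_u}\;x_i$. ∎

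Since Algorithm 1 ignores the data, the fixed point $\beta$ may be the unknown true parameter.

## 7 PROOF OF THE MAIN THEORY

Besides the Hoeffding and Chernoff bounds, we use two published results.

**Janson's inequality** [14, Theorem 2.18(ii)]. Let $U$ contain each element of a finite set independently, and let $Z$ count the members of a family $\mathcal A$ that lie in $U$. Then $\mathbb P(Z=0)\le\exp(-(\mathbb EZ)^2/\bar\Delta)$. Here $\bar\Delta=\sum\mathbb P(A\cup A'\subseteq U)$, summed over ordered pairs in $\mathcal A$ with $A\cap A'\ne\emptyset$, including $A=A'$.

**Rank-one discrepancy** [16]. For any vectors $a_i$, there are signs $\sigma_i$ with $\|\sum_i\sigma_ia_ia_i^\top\|_2\le4\big\|\sum_i\|a_i\|_2^2a_ia_i^\top\big\|_2^{1/2}$.

### 7.1 Proof of Theorem 5.3

Call a subset of $\mathbb F_2^{k+h}$ *blocking* if it meets every $h$-flat.

**Lemma 7.1.** *Let $k\ge16$, $h\ge1$, $T=2^{k+h}$ and $m=2^{k-5}\min\{kh,2^h\}$. A uniformly random $m$-subset of $\mathbb F_2^{k+h}$ is blocking with probability at most $\exp(-T/2^{4h+2})$.*

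*Proof.* Let $Q_p$ contain each point independently with probability $p=2m/T$. Then $p\le1/16$ and $p2^h\le kh/16$.

Let $A,A'$ be independent uniformly random $h$-flats, and let $\omega_j$ be the probability that $A\cap A'$ is a $j$-flat. Janson's inequality, applied to the complement of $Q_p$, gives

$$\mathbb P(Q_p\text{ is blocking})\le e^{-1/\Gamma},\qquad\Gamma=\sum_{j=0}^h\omega_j(1-p)^{-2^j}. \tag{7.1}$$

The flat $A$ contains $2^{h-j}\binom hj_2\le4\cdot2^{(j+1)(h-j)}$ flats of dimension $j$, where $\binom hj_2$ is the Gaussian binomial coefficient. Each of them lies in $A'$ with probability

$$2^{-k}\prod_{i=0}^{j-1}\frac{2^h-2^i}{T-2^i}\le2^{-(j+1)k}.$$

Also $1-p\ge4^{-p}$. Therefore

$$\omega_j\le4\cdot2^{-(j+1)(k-h+j)},\qquad(1-p)^{-2^j}\le2^{kh2^{j-h}/8}. \tag{7.2}$$

*Case $h\le k/2$.* For $1\le j\le h$ we have $2^{j-h}\le j/h$, since $2^j/j$ is nondecreasing on the positive integers. We also have $(j+1)(k-h+j)\ge k-h+jk/2$. Hence

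$$\Gamma\le4\cdot2^{h-k}\Big(\frac{16}{15}+\sum_{j\ge1}2^{-3kj/8}\Big)\le2^{h-k+3}=:\Gamma_0.$$

*Case $h>k/2$.* If $h-j\ge k/4$, the $j$-th term of $\Gamma$ is at most $2^{h/8}$, because $\omega_j\le1$ and $k2^{-k/4}\le1$. Otherwise $j>h/2$ and $k-h+j>3k/4$, so the term is at most $4\cdot2^{-3kh/8+kh/8}\le1$. Hence

$$\Gamma\le(h+1)2^{h/8}\le2^h=:\Gamma_0.$$

Now let $P$ be the probability in the lemma. Blocking is preserved under adding points, so $P\cdot\mathbb P(|Q_p|\ge m)\le e^{-1/\Gamma_0}$. In both cases $\Gamma_0\le2^h$, and $m\ge2^{11}h$. The Chernoff bound therefore gives

$$\mathbb P(|Q_p|<m)\le e^{-m/4}\le2^{-h-2}\le1/(4\Gamma_0).$$

Using $-\log(1-x)\le2x$ for $0\le x\le1/2$, we get $P\le\exp(-1/(2\Gamma_0))$.

In the first case $1/(2\Gamma_0)=T2^{-2h-4}$. In the second case $T\le2^{3h}$, so $1/(2\Gamma_0)\ge T2^{-4h-1}$. Both quantities are at least $T2^{-4h-2}$. ∎

**Lemma 7.2.** *Let $k,h,m$ be as in Lemma 7.1. For every power of two $d'\ge2^{k+5h+2}$, there is an $(m,2^k)$-deficient Hadamard matrix of order $d'$.*

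*Proof.* Put $r=d'/T\ge2^{4h+2}$, and take independent uniform permutations $\pi_1,\dots,\pi_r$ of $\mathbb F_2^{k+h}$. For a fixed $m$-set $Q$, Lemma 7.1 shows that all the sets $\pi_l(Q)$ are blocking with probability at most $e^{-T}$. There are at most $2^T$ sets $Q$, and $2^Te^{-T}<1$. So we can fix permutations such that, for every $m$-set $Q$, some $\pi_l(Q)$ misses an $h$-flat. The same then holds for smaller sets.

Let row $x$ of $Y_l$ be row $\pi_l(x)$ of the Walsh matrix. By (3.1) and (P), the matrix $\mathcal D(Y_1,\dots,Y_r)$ is $(m,2^k)$-deficient. ∎

*Proof of Theorem 5.3.* By decreasing $c$, we may assume that $d=2^\nu$ is large. Let $r$ be the power of two in $[\nu,2\nu)$, and put $d'=d/r$.

Consider any $k\ge16$ with $R:=d/2^k\ge\nu^7$. Let $h$ be the largest integer with $2^{k+5h+2}\le d'$. Then

$$2^{5h}\ge cR/\nu\ge cR^{6/7}.$$

For large $d$ this gives $h\ge\max\{1,c\log R\}$. It also gives

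$$2^h\ge cR^{1/7}R^{1/35}\ge c\,\nu\log R\ge c\,k\log R.$$

So $\min\{kh,2^h\}\ge c\,k\log R$. By Lemma 7.2, there is a $(c2^kk\log(d/2^k),\,2^k)$-deficient Hadamard matrix of order $d'$.

There are at most $r$ such values of $k$. Use the corresponding matrices as blocks in (4.1), and fill any remaining blocks with Walsh matrices. By (P), the resulting Hadamard matrix of order $d$ inherits the deficiency of each block. Taking $k=\lfloor\log_2s\rfloor$ proves the claim for $s\ge2^{16}$.

For $2\le s<2^{16}$, note that a $\pm1$ matrix with $d$ columns and fewer than $\log_2d$ rows has two equal columns. It therefore annihilates a nonzero 2-sparse vector, which suffices after decreasing $c$. ∎

When $d/s$ is small, we use the following known bound instead. We include the standard cube argument for completeness.

**Lemma 7.3.** *If $k\ge16$ and $0\le h\le k$, the Walsh matrix of order $T=2^{k+h}$ is $(2^{k-3}\min\{k,2^h\},\,2^k)$-deficient.*

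*Proof.* Let $Q$ be a set of at most the stated size, and put $p=|Q|/T$. Then $p\le1/8$ and $2^hp\le k/8$. For $0\le j\le h$, we construct a set $U_j$ that is disjoint from $Q$ and is a union of cosets of a $j$-dimensional subspace $V_j$. Its density $\alpha_j$ will satisfy

$$-\log\alpha_j\le2^j\big(2p+j2^{-h-k/2}\big). \tag{7.3}$$

Let $U_0$ be the complement of $Q$. The right side of (7.3) is at most $k/4+1\le(k/2)\log2$, so (7.3) implies $\alpha_j\ge2^{-k/2}$. For $j<h$ we have

$$\sum_{a\notin V_j}|U_j\cap(U_j+a)|=|U_j|^2-2^j|U_j|.$$

So for some $a\notin V_j$, the set $U_{j+1}=U_j\cap(U_j+a)$ has density at least $\alpha_j^2(1-2^{j-h-k/2})$. It is a union of cosets of $V_j+\{0,a\}$, and taking logarithms gives (7.3) for $j+1$.

Thus $U_h$ is nonempty, so $Q$ misses an $h$-flat. Now apply (3.1). ∎

### 7.2 Proof of Theorem 5.4

Put $D=\log(8d/s)$. We first analyze a single split.

**Lemma 7.4.** *Let $Y\in[-1,1]^{m\times d}$, $0<\eta\le1$ and $\ell=\log(2+2m/D)$. Draw signs $\sigma\in\{\pm1\}^m$ as in lines 4–6 of Algorithm 1. With probability at least $1-e^{-2D}$, every $s$-sparse unit vector $v$ satisfies*

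$$\Big|\sum_i\sigma_i(Yv)_i^2\Big|\le8\eta\|Yv\|_2^2+C\sqrt{sD\ell\log(2/\eta)}\ \|Yv\|_2.$$

*Proof.* **Step 1: approximation at all scales with one budget.** Let $A=[Y,-Y]$ and $f=Yv/\sqrt s$, and let $q_0$ be the uniform distribution on $[2d]$. With $v_\pm$ the positive and negative parts of $v$, define the probability vector

$$q^*=(v_+,v_-)/\sqrt s+(1-\|v\|_1/\sqrt s)\,q_0.$$

Then $Aq^*=f$, $\|f\|_\infty\le1$ and $\|q^*\|_2\le2/\sqrt s$. By Jensen's inequality,

$$\mathrm{KL}(q^*\|q_0)\le\log(2d\|q^*\|_2^2)\le D.$$

For $w\in\mathbb R^m$, let $q_w$ be the distribution proportional to $\exp(A^\top w)$. Start at $w=0$ and run stages $j=1,2,\dots$. In stage $j$, as long as some $i$ has $|f_i-(Aq_w)_i|>2^{-j}$, add $\alpha=2^{-j}\operatorname{sign}(f_i-(Aq_w)_i)$ to $w_i$. By Hoeffding's lemma, this changes $\mathrm{KL}(q^*\|q_w)$ by

$$-\alpha f_i+\log\sum_lq_w(l)e^{\alpha A_{il}}\le-\alpha\big(f_i-(Aq_w)_i\big)+\alpha^2/2\le-4^{-j}/2.$$

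Since the divergence is nonnegative, each stage ends. Write the net change of $w$ in stage $j$ as $2^{-j}z_j$ with $z_j\in\mathbb Z^m$, and let $g_j=Aq_w$ at the end of that stage. Then

$$\|f-g_j\|_\infty\le2^{-j},\qquad\sum_{j\ge1}4^{-j}\|z_j\|_1\le2D. \tag{7.4}$$

**Step 2: decomposition of $f^2$.** Define, coordinatewise, $a_0=0$ and

$$a_j=\max\{a_{j-1},\,|g_j|-2^{-j}\},\qquad\Delta_j=(a_j^2-a_{j-1}^2)\,\mathbb 1\big(a_{j-1}\le2^{-j}/\eta\big).$$

The vector $\Delta_j$ is nonnegative and is determined by $z_1,\dots,z_j$. By (7.4), $|f|-2^{1-j}\le a_j\le|f|$ for all $j\ge0$.

Fix a coordinate and omit it from the notation. If $f=0$, all $\Delta_j$ vanish. Otherwise the indicator equals one exactly for $j\le\tau$, for some finite $\tau\ge1$. Then $\sum_j\Delta_j=a_\tau^2$ and $a_\tau>2^{-\tau-1}/\eta$. It follows that $|f|-a_\tau\le2^{1-\tau}\le4\eta|f|$, and so

$$0\le f^2-\sum_j\Delta_j\le8\eta f^2. \tag{7.5}$$

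For $j\le\tau$ we have $|f|\le a_{j-1}+2^{2-j}\le5\cdot2^{-j}/\eta$. We also have $\Delta_j\le2|f|\min\{|f|,2^{2-j}\}$, that is,

$$4^j\Delta_j^2\le4f^2\min\{4^jf^2,16\}.$$

The terms with $2^j|f|\le1$ are bounded by a geometric series with sum at most $Cf^2$. At most $C\log(2/\eta)$ indices satisfy $1<2^j|f|\le5/\eta$. Summing over $j$ and then over coordinates gives

$$\sum_j4^j\|\Delta_j\|_2^2\le C\log(2/\eta)\|f\|_2^2. \tag{7.6}$$

**Step 3: a weighted union bound.** For nonnegative numbers, $(a-b)^2\le a^2+b^2$. So for any fixed $\Delta\ge0$, Hoeffding's inequality for the paired signs gives

$$\mathbb P\big(|\langle\sigma,\Delta\rangle|>\sqrt{2x}\,\|\Delta\|_2\big)\le2e^{-x}.$$

Apply this to $\Delta_j$, for every $j$ and every sequence $z_1,\dots,z_j\in\mathbb Z^m$, with

$$x_j=\ell\sum_{l\le j}\|z_l\|_1+5Dj.$$

Put $\theta=e^{-\ell}\le\min\{1/2,\,D/(2m)\}$. Then

$$\sum_{z\in\mathbb Z^m}\theta^{\|z\|_1}=\Big(\frac{1+\theta}{1-\theta}\Big)^m\le e^{4\theta m}\le e^{2D}.$$

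The total failure probability is therefore at most $\sum_{j\ge1}2e^{-3Dj}\le e^{-2D}$.

Suppose that none of these events occurs. For the sequence produced by any $v$, (7.4) gives $\sum_j4^{-j}x_j\le CD\ell$. By Cauchy–Schwarz and (7.6),

$$\sum_j|\langle\sigma,\Delta_j\rangle|\le\Big(2\sum_j4^{-j}x_j\Big)^{1/2}\Big(\sum_j4^j\|\Delta_j\|_2^2\Big)^{1/2}\le C\sqrt{D\ell\log(2/\eta)}\,\|f\|_2.$$

Add the remainder from (7.5) and multiply by $s$. ∎

*Proof of Theorem 5.4.* Put

$$\ell_0=\log(2s/\mu),\qquad\Lambda=\mu^{-1}\min\{d,s\ell_0D\},\qquad N_t=2^{-t}N,\qquad u_t=N_t/\Lambda.$$

Let $\gamma_t=C_1\log(2u_t)/\sqrt{u_t}$ for a large absolute constant $C_1$. The numbers $u_t$ halve at each depth and stay above $b_0/\Lambda$ for $t\le\log_2n$. So if the constant in $b_0$ is large enough, then

$$\sum_{t<\log_2n}\gamma_t\le\varepsilon/2. \tag{7.7}$$

We claim that every batch $B$ at depth $t$ can be split so that each half receives a fraction in $[(1-\gamma_t)/2,(1+\gamma_t)/2]$ of $|B|$, and likewise of $\|X_Bv\|_2^2$ for every $s$-sparse $v$. Multiplying these factors and using (7.7) then gives (5.1).

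We prove the claim by induction on $t$. The earlier splits and (7.7) ensure that, for every $s$-sparse unit vector $v$,

$$N_t/2\le|B|\le2N_t,\qquad\|X_Bv\|_2^2\ge\mu N_t/2. \tag{7.8}$$

*Case $\Lambda=s\ell_0D/\mu$.* Apply Lemma 7.4 to $Y=X_B$ with $\eta=u_t^{-1/2}$. By (7.8),

$$\|X_Bv\|_2^2\ge s\ell_0Du_t/2,\qquad\ell\le\log(2+4s\ell_0u_t/\mu)\le C\ell_0\log(2u_t).$$

So the signed sum in the lemma is at most $\gamma_t\|X_Bv\|_2^2$. The sizes of the two halves differ by at most one, and $1\le\gamma_t|B|$. This proves the claim in this case.

*Case $\Lambda=d/\mu$.* Put

$$\tilde x_i=(x_i,1),\qquad M=\sum_{i\in B}\tilde x_i\tilde x_i^\top+\mu N_tI,\qquad a_i=M^{-1/2}\tilde x_i.$$

Then $\sum_{i\in B}a_ia_i^\top\preceq I$ and $\|a_i\|_2^2\le2/u_t$. The rank-one discrepancy theorem gives signs such that, for all $w\in\mathbb R^{d+1}$,

$$\Big|\sum_{i\in B}\sigma_i\langle\tilde x_i,w\rangle^2\Big|\le4\sqrt{2/u_t}\ w^\top Mw.$$

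For $w=(v,0)$ with $v$ $s$-sparse, and for $w=(0,1)$, (7.8) gives $w^\top Mw\le3\sum_{i\in B}\langle\tilde x_i,w\rangle^2$. This proves the claim for both the energy and the size.

Finally, suppose $N\le d$. Then $\Lambda<b_0\le N\le d$, so the first case applies. Algorithm 1 makes fewer than $n\le d/s$ splits. Given that the earlier splits succeeded, each fails with probability at most $e^{-2D}\le(s/d)^2$. A union bound completes the proof. ∎

### 7.3 Proof of Theorem 5.5

For the upper bound, take $\varepsilon=1/4$. Since $\mu\ge1/s$ and $s\ge2$, we have $b_0\le C\Psi$. If $N<2b_0$, use a single batch. Otherwise apply Theorem 5.4 with the largest admissible $n$. Each batch then has at most $5b_0/2$ rows and satisfies $\rho_B(s)\ge3\mu/5$.

For the lower bound, take an $(m,s)$-deficient Hadamard matrix of order $d$, with $m\ge0$ an integer. Append zero rows until there are $N=\lfloor1/\mu\rfloor d$ rows, so that $\rho_{[N]}(s)\ge\mu$. A batch with positive curvature contains at least $m+1$ of the $d$ nonzero rows. Hence a valid partition has at most $d/(m+1)$ batches, and

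$$b^*(s,d,\mu)\ge(m+1)/(2\mu).$$

For bounded $d$, the choice $m=0$ suffices. Now let $d$ be large. If $s\le d/(\log_2d)^7$, Theorem 5.3 gives $m+1\ge c\mu\Psi$. If $s>d/(\log_2d)^7$, Lemma 7.3 applies with $k=\lfloor\log_2s\rfloor$ and gives $m\ge c\min\{d,s\log d\}$. This is at least $cd$ when $s\ge d/\log_2d$. In the remaining range it is at least $c\mu\Psi/\log\log d$, because there $\log(2d/s)\le C\log\log d$. ∎

## 8 CONCLUSIONS

For bounded designs and $d$ a power of two, we determined the worst-case size of the smallest mini-batches that inherit restricted strong convexity, under the conditions of Theorem 5.5. In the dense problem, choosing the partition removes a logarithm. For $2\le s\le d/(\log_2d)^7$ it gains only a constant factor in the worst case, and one Hadamard matrix shows this for all such $s$.

Two questions remain open. The first is the factor $\log\log d$ in the window $d/(\log_2d)^7<s<d/\log_2d$. A gap of the same kind occurs in the problem of selecting a proportion of characters [21, 12]. The second is whether Theorem 5.3 holds for an explicit matrix such as the Walsh matrix, since our construction is probabilistic.

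## REFERENCES

[1] N. Agarwal, B. Bullins, and E. Hazan. 2017. Second-order stochastic optimization for machine learning in linear time. *JMLR* 18.

[2] S. Arora, E. Hazan, and S. Kale. 2012. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. 2019. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In *FOCS*.

[4] J. Bourgain. 2014. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*.

[5] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. 2021. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53.

[6] W. Burstein, A. Iosevich, and B. Krause. 2026. Restricted isometry of sampled Fourier and Hadamard matrices via entropic descent. Preprint (cited from memory; details unverified).

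[7] J. Chen and Q. Gu. 2017. Fast Newton hard thresholding pursuit for sparsity constrained nonconvex optimization. In *KDD*.

[8] F. Dai and V. Temlyakov. 2024. Random points are good for universal discretization. *J. Math. Anal. Appl.* 529.

[9] P. Diţă. 2004. Some results on the parametrization of complex Hadamard matrices. *J. Phys. A* 37.

[10] D. L. Donoho and P. B. Stark. 1989. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49.

[11] S. Foucart and H. Rauhut. 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

[12] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. 2008. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24.

[13] I. Haviv and O. Regev. 2016. The restricted isometry property of subsampled Fourier matrices. In *SODA*.

[14] S. Janson, T. Łuczak, and A. Ruciński. 2000. *Random Graphs*. Wiley.

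[15] J. Komlós, J. Pach, and G. Woeginger. 1992. Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7.

[16] R. Kyng, K. Luh, and Z. Song. 2020. Four deviations suffice for rank 1 matrices. *Adv. Math.* 375.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava. 2015. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

[18] D. Needell and J. A. Tropp. 2014. Paved with good intentions: Analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.* 441.

[19] N. Nguyen, D. Needell, and T. Woolf. 2017. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Trans. Inf. Theory* 63.

[20] M. Rudelson and R. Vershynin. 2008. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

[21] M. Talagrand. 1998. Selecting a proportion of characters. *Israel J. Math.* 108.

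[22] N. Weaver. 2004. The Kadison–Singer problem in discrepancy theory. *Discrete Math.* 278.
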